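# Covering Seed Inputs Do Not Suffice to Synthesize Deterministic Input Grammars from Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackbox grammar synthesis starts from valid seed inputs and asks a program whether other inputs are valid. Seeds that exercise every production are known to suffice for deterministic finite automata and simple deterministic grammars. We prove that they do not suffice for LR(0) grammars, in the worst case and without complexity assumptions. The failure occurs already for strict deterministic grammars of degree two, whose parsers return one bit from each call. For each fixed $t$, we give such grammars of size $O(n)$ and polynomially many seeds covering every combination of $t$ parse tree nodes. Every algorithm making $2^{o(n)}$ membership queries has exponentially small expected $F_1$ score on this family, with valid inputs of a given length weighted uniformly. A second family shows that exact learning needs exponentially many queries even when the seeds come with a test suite that kills every inequivalent mutant with up to $t$ edits. Here mutants must be unambiguous and right-linear, and use no new nonterminals.

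## 1. Introduction

Bastani, Sharma, Aiken and Liang [5] proposed synthesizing the input grammar of a program from two resources: some valid inputs, and the ability to run the program. Their tool GLADE takes its seeds from test suites and documentation. It has no equivalence oracle, because real programs do not supply one. Later tools work in the same setting [3, 14, 15].

Some assumption on the seeds is necessary, since a learner cannot find a keyword it has never seen. The customary assumption is that the seeds are *representative*, meaning that they use every production of the grammar [4]. Two theorems support it. Angluin [1] showed that a deterministic finite automaton can be learned exactly, in polynomial time, from membership queries and a sample exercising its live transitions. Tajima et al. [18] extended this to simple deterministic grammars. The authors of GLADE also suggest that their search works best on languages with little nondeterminism, such as those designed for efficient parsing.

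It is therefore natural to hope that a deterministic parser and a sufficiently thorough test suite make the synthesis problem tractable. We show that this is false for the standard structural notions of thoroughness, and for a strong fault-based notion. Our results are:

- **Structural coverage** (Section 4). For strict deterministic grammars of degree two, seeds covering all parse tree patterns of any fixed size can leave all but an exponentially small fraction of the language undiscoverable. Simple deterministic grammars have degree one, so the theorem of Tajima et al. does not extend to the next degree.
- **Mutation coverage** (Section 5). For right-linear LR(0) grammars, exact learning needs exponentially many queries even given a test suite that kills all inequivalent mutants of any prescribed order. Mutants are unambiguous, right-linear, and over the same nonterminals.
- **Fuzzing** (Section 6). There are grammars with covering seeds for which the sampler of [5], run on the true grammar, puts constant probability on inputs that no efficient blackbox fuzzer can find.

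The bounds are on the number of queries, so they apply to every algorithm and every form of hypothesis. All our languages have small deterministic automata, and are therefore easy to learn with equivalence queries [2]. Coverage thus cannot replace the equivalence oracle for these grammars.

## 2. Problem Formulation

The target is an unknown grammar $G$ with language $L_*=\mathcal L(G)$. The learner receives seeds $E\subseteq L_*$. A *membership query* asks whether a string belongs to $L_*$. We also allow *prefix queries*, which ask whether a string is a prefix of a member of $L_*$. These model a parser that reports the position of the first error. The learner may be randomized and may use unlimited computation.

**Definition 2.1** (Harrison and Havel [10]). A grammar is *strict deterministic* if its symbols can be partitioned into blocks, with all terminals forming one block, such that the following holds. Whenever $A$ and $A'$ share a block and $A\to\alpha\beta$ and $A'\to\alpha\beta'$ are productions, either

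- $\beta$ and $\beta'$ are nonempty and their first symbols share a block, or
- $\beta=\beta'=\epsilon$ and $A=A'$.

It has *degree at most $d$* if the partition can be chosen with at most $d$ nonterminals per block.

A block behaves like a parsing procedure, and its members are the values that the procedure can return. Strict deterministic grammars without useless symbols are LR(0) [11].

**Definition 2.2.** A *$t$-pattern* is a set of at most $t$ internal nodes of a parse tree. It records the production at each node and the ancestor, child-position and left-to-right relations among the nodes. The seeds are *$t$-covering* for $G$ if every $t$-pattern that occurs in the parse of a valid input occurs in the parse of a seed.

The case $t=1$ is a representative sample, or production coverage [17]. Larger $t$ includes context-dependent rule coverage [16], coverage of paths of $t$ productions [12], and $t$-wise coverage of productions that are far apart.

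**Accuracy.** Let $L_N$ be the set of valid inputs of length $N$. For a set $\hat L\subseteq\Sigma^N$ we use

$$F_1(\hat L)=\frac{2\,|\hat L\cap L_N|}{|\hat L|+|L_N|},$$

the harmonic mean of precision and recall under uniform distributions.

In [5], precision is measured by sampling the synthesized grammar with uniformly chosen productions. No lower bound can hold for that measure. Let $\alpha$ be a seed, take $S_i\to\alpha\mid S_{i+1}$ for $0\le i<k$, and let $S_k$ generate $\Sigma^*$. This grammar has recall $1$ and precision at least $1-2^{-k}$ for every target. Section 6 gives a bound in terms of that sampler applied to the true grammar.

## 3. Overview

We begin with a combination lock: a parser that reads $n$ bits and returns $1$ if they spell a secret $p$. A result of $1$ permits an arbitrary suffix. Membership queries cannot find $p$ quickly, but ordinary seeds covering this parser would contain $p$.

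We therefore add *overrides*. The token $\langle b,Y\rangle$ continues parsing on track $Y$, discards the result, and returns $b$. Track $A$ means that the bits have matched so far, and track $D$ means that they have not. Overrides let a seed visit any part of the lock while making the outcome independent of the secret.

For example, let $n=2$ and $p=01$, and let $\mathtt{;}$ end the bits.

| Input | Result of the inner call | Result returned |
|---|---|---|
| $\langle0,A\rangle\,1\,\mathtt{;}$ | 1 | 0 |
| $\langle0,A\rangle\,0\,\mathtt{;}$ | 0 | 0 |
| $0\,\langle1,A\rangle\,\mathtt{;}$ | 1 | 1 |
| $1\,\langle1,A\rangle\,\mathtt{;}$ | 1 | 1 |
| $0\,1\,\mathtt{;}$ | 1 | 1 |

The first four rows exercise both the matching and the mismatching branch at each position, and their final results are the same for every secret. Only the last row depends on $p$. Padding each override with a long fixed string makes inputs of the last kind dominate at every sufficiently large length.

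Mutation testing can expose this construction, because a few edits change the secret without changing any of the first four results. Section 5 prevents this by using many copies of the lock, which short tests check against one another.

## 4. Structural Coverage

### 4.1 The Grammars

Fix $p=p_0\cdots p_{n-1}\in\{0,1\}^n$ and let $m=4n+2$. The nine terminals are $0$, $1$, $\mathtt{;}$, $\dashv$, $z$, and $\langle b,Y\rangle$ for $b\in\{0,1\}$ and $Y\in\{A,D\}$.

The nonterminals of $G_p$ are $S$, $T$, $P$, and $X_i^b$ for $X\in\{A,D\}$, $0\le i\le n$ and $b\in\{0,1\}$. At level $i=0$ we include only $X=A$. We call $X$ the *track* and $b$ the *flag*. The productions are

$$
\begin{aligned}
S&\to A_0^1\,T\ \mid\ A_0^0\dashv\\
T&\to 0\,T\ \mid\ 1\,T\ \mid\ \dashv\\
P&\to z^m\\
A_i^b&\to p_i\,A_{i+1}^b\ \mid\ (1-p_i)\,D_{i+1}^b &&(i<n)\\
D_i^b&\to 0\,D_{i+1}^b\ \mid\ 1\,D_{i+1}^b &&(i<n)\\
X_i^b&\to\langle b,Y\rangle\,P\,Y_{i+1}^{b'} &&(i<n,\ \text{all }Y,b')\\
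X_n^b&\to\langle b,A\rangle\,P\\
A_n^1&\to\mathtt{;}\qquad\qquad D_n^0\to\mathtt{;}
\end{aligned}
$$

An *override* is a string $\langle b,Y\rangle z^m$. A *body* is a sequence of tokens numbered $0,\dots,n$. Each of the first $n$ tokens is a bit or an override. The last is $\mathtt{;}$ or an override with $Y=A$. Define

$$
\begin{aligned}
L_0={}&\{w\dashv\ :\ w\text{ a body}\}\\
&\cup\{wu\dashv\ :\ w\text{ a body whose first override has }b=1,\ u\in\{0,1\}^*\},\\
H_p={}&\{p\,\mathtt{;}\,u\dashv\ :\ u\in\{0,1\}^+\}.
\end{aligned}
$$

The public part $L_0$ does not depend on $p$. The hidden parts $H_p$ are disjoint from $L_0$ and from one another.

**Proposition 4.1.** *The grammar $G_p$ has size $O(n)$, is strict deterministic of degree at most two, and is LL$(5n+3)$. Its language is $L_0\cup H_p$. At each length $N\ge n+3$,*

$$|L_0\cap\Sigma^N|\le2^{-n}\,|H_p\cap\Sigma^N|.$$

The proof is in Appendix A.1.

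### 4.2 The Seeds

Call $\langle0,A\rangle z^m$ the *default* token. Let $E_t$ consist of the strings $wu\dashv$ in $L_0$ such that $|u|\le2t+1$ and all but at most $3t+1$ tokens of $w$ are default. For $n\ge2$, this is a set of $n^{O(t)}$ strings of length $O(n^2+t)$.

**Proposition 4.2.** *If $1\le t\le n$, then $E_t$ is $t$-covering for every $G_p$.*

The proof is in Appendix A.2.

### 4.3 The Lower Bound

**Theorem 4.3.** *Let $1\le t\le n$ and $N\ge n+3$, and choose $p$ uniformly from $\{0,1\}^n$. Suppose an algorithm receives the $t$-covering seeds $E_t$ and makes at most $q$ membership or prefix queries to $\mathcal L(G_p)$.*

1. *If it outputs a string, that string lies in $H_p$ with probability at most $(q+1)2^{-n}$.*
2. *If it outputs a set $\hat L\subseteq\Sigma^N$, in any representation, then $\mathbb E[F_1(\hat L)]\le(q+4)2^{-n}$.*

The proof is in Appendix A.3. The bounds are averages over $p$, so each also holds for some fixed $p$.

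For constant $t$, the grammar and the seeds have polynomial size, while a constant $F_1$ score requires $\Omega(2^n)$ queries. Since $G_p$ is LL$(5n+3)$, the theorem also shows that learning LL$(k)$ grammars from representative samples requires $2^{\Omega(k)}$ queries in the worst case.

## 5. Mutation Coverage

Structural coverage asks that each part of a grammar be used. Mutation testing [9] asks for more: small changes to the grammar must be noticed.

In this section, every production has the form $X\to aY$ or $X\to a$, where $a$ is a terminal.

**Definition 5.1.** A *$t$-mutant* of $G$ is an unambiguous grammar obtained by adding and deleting at most $t$ such productions in total, over the same terminals and nonterminals. A set of tests is *$t$-adequate* if every $t$-mutant that agrees with $G$ on those tests generates $\mathcal L(G)$.

Tests may be valid or invalid inputs. An LR parser generator would reject an ambiguous mutant, which motivates excluding them. For an unambiguous grammar without useless productions, deleting any production changes the language. The valid inputs in a $1$-adequate test set therefore form a representative sample.

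### 5.1 The Grammars

Let $Q_0=\{A_0\}$, and let $Q_i=\{A_i,D_i\}$ for $1\le i\le n$. For $i<n$, put $\delta(A_i,p_i)=A_{i+1}$, and send every other transition from $Q_i$ on a bit to $D_{i+1}$.

The grammar $K_p$ has a start symbol $S$ and *core* nonterminals $[s,\sigma,\mu,j]$. Here $s$ is a state of the lock, $\sigma\in\{+,-\}$, $\mu\in\{0,1\}$, and $1\le j\le2t+1$. If $s\in Q_i$, the *type* of this nonterminal is $(i,\sigma,\mu)$. The index $j$ selects a copy of the lock.

The terminals are $0$, $1$, $\mathtt{;}$, $r$, the *entry letters* $e(s,\mu,j,j')$, and the *exit letters* $x(s,l)$ and $y(i,\sigma,\mu,l)$. The index $l\in\{1,\dots,t+1\}$ provides synonyms for each exit. For $s\in Q_i$ and all values of the indices, the productions are

$$
\begin{aligned}
[s,\sigma,\mu,j]&\to a\,[\delta(s,a),\sigma,\mu,j] &&(i<n,\ a\in\{0,1\})\\
[s,\sigma,\mu,j]&\to y(i,\sigma,\mu,l)\\
[s,+,\mu,j]&\to x(s,l)\\
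[s,-,\mu,j]&\to x(s',l) &&(s'\in Q_i\setminus\{s\})\\
[A_n,+,1,j]&\to\mathtt{;}\qquad\qquad[D_n,-,1,j]\to\mathtt{;}\\
S&\to e(s,\mu,j,j')\,[s,+,\mu,j]\ \mid\ e(s,\mu,j,j')\,[s,-,\mu,j']\\
S&\to r\,[A_0,+,1,1]\ \mid\ r\,[A_0,-,0,1].
\end{aligned}
$$

An entry letter starts two copies in the same state. They have complementary behavior on the $x$-exits, so together they reveal nothing about that state. If an edit makes them disagree, some $x$-exit gets zero derivations or two. The letter $r$ starts a pair that is complementary on the $x$-exits but not on $\mathtt{;}$.

**Proposition 5.2.** *The grammar $K_p$ is LR(0) and has size $O(nt^2)$. There is a language $L_1$, independent of $p$ and containing no string of the form $rw\mathtt{;}$, such that $\mathcal L(K_p)=L_1\cup\{rp\mathtt{;}\}$.*

**Proposition 5.3.** *The set of all strings of length at most four is $t$-adequate for $K_p$.*

The proofs are in Appendices B.1 and B.2.

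### 5.2 The Lower Bound

**Theorem 5.4.** *Let $n\ge3$ and $t\ge1$, and choose $p$ uniformly. Give an algorithm all strings of length at most four, labeled by membership in $\mathcal L(K_p)$. This is a $t$-adequate test set of size polynomial in $n$ and $t$. If the algorithm makes at most $q$ further membership or prefix queries, it identifies $\mathcal L(K_p)$ exactly with probability at most $(q+1)2^{-n}$.*

The proof is in Appendix B.3. The order $t$ need not be constant. For example, $t=n$ gives grammars of size $O(n^3)$.

## 6. Extensions

### 6.1 Grammar-Based Fuzzing

The sampler of [5] expands each nonterminal by a uniformly chosen production. A variant of $G_p$ makes this sampler reach the hidden part often.

Let $h$ be the least integer with $2^h\ge35n$, and follow each bit token by an arbitrary tag $c\in\{0,1\}^h$. Replace $A_i^b\to p_iA_{i+1}^b$ by the $2^h$ productions $A_i^b\to p_i\,c\,A_{i+1}^b$. In every other production that reads a bit token, insert after the bit a new nonterminal $C$, with productions $C\to c$ for all tags $c$. The hidden inputs are now those with no override, with bit tokens spelling $p$, and with a nonempty suffix.

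**Proposition 6.1.** *The modified grammar has size $O(n^2\log n)$ and is strict deterministic of degree at most two. For $1\le t\le n$ and $n\ge2$, it has $n^{O(t)}$ seeds that are $t$-covering and independent of $p$. Uniform production sampling yields a hidden input with probability at least $1/7$. For uniform $p$, an algorithm given these seeds and $q$ queries outputs a hidden input with probability at most $(q+1)2^{-n}$.*

The proof is in Appendix A.4.

### 6.2 Coverage Feedback

Suppose that after each accepted query, the learner is also told whether its parse contains a $t$-pattern absent from the seeds. The answer is always no, by Proposition 4.2, so Theorem 4.3 is unchanged. A fuzzer that retains valid inputs only when they increase this coverage measure receives no guidance. Full execution traces are more informative, and the theorem does not cover them.

## 7. Discussion

**What coverage misses.** In a deterministic automaton, two prefixes reaching the same state have the same valid continuations. Reaching a state therefore suffices to experiment on it. Once a procedure returns a value, its caller can ignore that value. The seeds may then exercise the whole procedure from callers that reveal nothing about it. One returned bit is enough to cause this.

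**Limitations.** These are worst-case results about constructed grammars, and they do not predict how a tool performs on a particular format. Coverage is relative to the target grammar, which need not be minimal. Seeds covering the minimal automaton of the same language would reveal $p$, as would uniformly random valid inputs of length at least $n+3$ in Section 4.

Theorem 5.4 concerns exact learning only. It does not address ambiguous mutants or mutants with additional nonterminals. We also do not settle whether deterministic context-free languages are learnable in polynomial time when counterexamples are available.

## 8. Related Work

**Learning from representative samples.** The closest results are the algorithms of Angluin [1] and Tajima et al. [18]. Besombes and Marion [7] obtain a related result for regular tree languages, where examples and queries are trees. Theorem 4.3 shows that the guarantee for strings fails at degree two.

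**Lower bounds.** The combination lock is classical, and Angluin [1] uses it to show that membership queries alone are insufficient. In that argument, a representative sample gives away the combination. Our contribution is to cover the lock, and to make it resistant to mutation, using tests that are independent of the combination.

Angluin and Kharitonov [6] prove cryptographic hardness for general context-free grammars with random labeled examples and membership queries. Their result allows stronger examples than ours. Our bounds are unconditional and hold for deterministic grammars of regular languages.

**Blackbox synthesis.** GLADE [5], Arvada [15], TreeVada [3] and V-Star [14] learn from seeds and program executions. V-Star simulates equivalence queries by membership queries. Our bounds apply to any procedure with this access. Bendrissou, Gopinath and Zeller [8] examine the effectiveness of GLADE empirically.

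**Test adequacy.** Grammar coverage criteria were developed in [12, 16, 17], and mutation adequacy in [9]. It is well known in software testing that executing a fault need not propagate it to an output; see, for example, [19]. Our overrides use this masking effect to obtain a lower bound for learning.

**Random positive examples.** De, Diakonikolas and Servedio [13] study learning to generate from uniformly random positive examples. That model supplies the distributional information which covering seeds can lack.

## 9. Conclusion

Determinism and coverage together do not guarantee that an input grammar can be synthesized from blackbox access. Structural coverage of any fixed order fails for strict deterministic grammars of degree two. Mutation adequacy, in the sense of Definition 5.1, fails for right-linear LR(0) grammars. A general guarantee for these classes needs a further assumption on the seeds, the grammar, or the available feedback.

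## Appendix A. Properties of Structural Coverage

### A.1 Proof of Proposition 4.1

There are $O(1)$ productions of constant length per level, and one production of length $m$. The size is therefore $O(n)$.

**Determinism.** Take the nonterminal blocks $\{X_i^0,X_i^1\}$, $\{S\}$, $\{T\}$ and $\{P\}$. Every production of a block $\{X_i^0,X_i^1\}$ begins with a terminal. Consider two distinct productions of this block that begin with the same terminal.

- If it is a bit, they continue with the two members of one block.
- If it is $\langle b,Y\rangle$, they have the same left side and continue with $P$, followed by the two members of one block.

No two distinct productions at level $n$ in one block begin with the same terminal. The productions of $S$ begin with the two members of one block, and those of $T$ begin with distinct terminals. Definition 2.1 follows.

**Language.** We claim that each sequence of tokens numbered $i,\dots,n$ has exactly one derivation from the block $\{X_i^0,X_i^1\}$, with flag determined as follows:

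- If the sequence contains an override, the flag is the value $b$ in its first override.
- Otherwise, the flag is $1$ exactly when $X=A$ and the bits are $p_i\cdots p_{n-1}$.

This is immediate for $i=n$. For $i<n$, the first token determines the next track, and by induction the remaining tokens have one derivation from that block. A bit passes their flag up unchanged. An override accepts either flag and returns its own. This proves the claim.

The productions of $S$ allow every body with an empty suffix. They allow a nonempty suffix exactly when the flag is $1$. Hence $\mathcal L(G_p)=L_0\cup H_p$.

**Lookahead.** The next terminal determines the production, except in two cases: at $S$, and between two override productions that differ in $b'$. In either case we must determine a flag. By the claim, it suffices to read up to the next override symbol or $\mathtt{;}$. This takes at most $m+n+1=5n+3$ symbols.

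**Counting.** There are $2^{N-n-2}$ strings of length $N$ in $H_p$. A string of $L_0$ without an override has length $n+2<N$. There are $3\cdot6^n$ bodies, and a body with an override has length at least $n+1+m$. Thus

$$|L_0\cap\Sigma^N|\le3\cdot6^n\cdot2^{N-n-2-m}=\tfrac34\left(\tfrac38\right)^n2^{N-n-2}\le2^{-n}\,|H_p\cap\Sigma^N|.\qquad\square$$

### A.2 Proof of Proposition 4.2

Fix a parse tree and mark the nodes of a $t$-pattern. Let $\nu_i$ be its node at level $i$, with track $Y_i$ and flag $b_i$, and put $Y_{n+1}=A$. Let $J$ be the set of levels $i$ such that $\nu_i$, or a child of $\nu_i$ labeled $P$, is marked. Then $|J|\le t$.

Construct a new body as follows:

- For $i\in J$, keep token $i$.
- For $i\notin J$ with $i=0$ or with $i$ adjacent to a member of $J$, use $\langle b_i,Y_{i+1}\rangle z^m$.
- Everywhere else, use the default token.

At most $3t+1$ tokens are not default. Since $|J|\le n$, at least one token is an override.

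Consider a maximal interval $[i,j]\subseteq J$. The new track at level $i$ is $Y_i$, because either $i=0$ or the preceding override selects it. The kept tokens then reproduce the tracks through level $\min(j+1,n)$.

If $j<n$, the override at position $j+1$ makes the flag there $b_{j+1}$. If $j=n$, the kept last token and its track determine the flag $b_n$. Working backward, the flags at levels $j,\dots,i$ are unchanged. Each node at a level in $J$ therefore uses its original production.

The flag at level $0$ is also unchanged, either by this argument or by the choice of token $0$. Hence the root uses its original production.

If the root has a child $T$, shorten the chain of $T$-nodes. Keep the marked nodes and the final node, and replace each maximal stretch of other nodes by one node from that stretch. At most $2t+2$ nodes remain, so the new suffix has length at most $2t+1$.

These changes preserve the productions at the marked nodes and all recorded relations among them. The new input is valid and contains an override, so it lies in $L_0$. It therefore belongs to $E_t$. $\square$

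### A.3 Proof of Theorem 4.3

Fix the algorithm's random choices. Run it on $E_t$, answering queries according to $L_0$, and stop it if it attempts more than $q$ queries. Call this the *public run*. It does not depend on $p$.

Membership and prefix queries have the same answers for $L_0$ and $L_0\cup H_p$ unless the query begins with $p\mathtt{;}$. For prefix queries, this uses the fact that $p\mathtt{;}\dashv$ belongs to $L_0$. Each query begins with $p\mathtt{;}$ for at most one $p$. The actual run therefore equals the public run for all but at most $q$ values of $p$.

A string output by the public run lies in at most one $H_p$. This proves the first claim.

Now let the public run output $\hat L$. If $\hat L$ is empty, its score is zero. Otherwise, Proposition 4.1 gives

$$F_1(\hat L)\le\frac{2\,|\hat L\cap H_p|}{|\hat L|}+\frac{2\,|L_0\cap\Sigma^N|}{|H_p\cap\Sigma^N|}\le\frac{2\,|\hat L\cap H_p|}{|\hat L|}+2\cdot2^{-n}.$$

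The sets $H_p$ are disjoint, so the first term has average at most $2\cdot2^{-n}$. The exceptional values of $p$ add at most $q2^{-n}$, since $F_1\le1$. Averaging over the algorithm's random choices completes the proof. $\square$

### A.4 Proof of Proposition 6.1

There are $O(n)$ tags, each of length $O(\log n)$, which gives the size bound.

Make $\{C\}$ a block. Within any block $\{X_i^0,X_i^1\}$, the productions beginning with a given bit either all continue with explicit tags of equal length or all continue with $C$. The determinism check in Appendix A.1 therefore still applies.

The coverage proof also applies, with a marked $C$-node putting its parent's level in $J$. Each token now has $O(n)$ possible values, so there are still $n^{O(t)}$ seeds. The public language is independent of $p$. A query has a different answer only if it begins with an override-free body whose bit tokens spell $p$, which holds for at most one $p$. Appendix A.3 then gives the query bound.

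Finally, consider the sampler. It chooses $S\to A_0^1T$ with probability $1/2$. At each $A_i^1$ with $i<n$, exactly $2^h$ of the $2^h+5$ productions read the correct bit. It makes all $n$ of these choices correctly with probability at least $1-5n/2^h\ge6/7$. It then chooses $\mathtt{;}$ with probability $1/2$, and a nonempty suffix with probability $2/3$. The product of these bounds is $1/7$. $\square$

## Appendix B. Properties of Mutation Coverage

### B.1 Proof of Proposition 5.2

There are $O(nt)$ core nonterminals with $O(t)$ productions each, and $O(nt^2)$ productions for $S$.

Suppose the input begins with $e(s,\mu,j,j')$, where $s\in Q_i$. After $k\le n-i$ bits, the two active nonterminals have the same lock state and opposite signs. The input can then end with:

- either of the exits $y(i+k,+,\mu,l)$ and $y(i+k,-,\mu,l)$;
- any exit $x(s',l)$ with $s'\in Q_{i+k}$;
- the letter $\mathtt{;}$, if $i+k=n$ and $\mu=1$.

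In each case exactly one of the two nonterminals accepts. This description depends on neither $p$ nor the choice of $s$ within $Q_i$.

Suppose instead that the input begins with $r$ followed by $k\le n$ bits. It can end with $y(k,+,1,l)$, with $y(k,-,0,l)$, or with any $x(s',l)$ for $s'\in Q_k$, each in exactly one way. It can end with $\mathtt{;}$ exactly when the bits spell $p$. This proves unambiguity and the description of the language.

It remains to check the LR(0) property. Letters occurring in productions $X\to a$ never occur in productions $X\to aY$. Consequently, an item set containing a complete item contains only complete items. Every nonterminal is productive, so two distinct complete items valid for one viable prefix would give two derivations of one input. There are therefore no conflicts. $\square$

### B.2 Proof of Proposition 5.3

Let $K'$ be a $t$-mutant that agrees with $K_p$ on all strings of length at most four. Both grammars are unambiguous, so each such string has the same number of derivations from $S$ in both.

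Call a terminal *clean* if it occurs in no edited production. Call a nonterminal *clean* if it is the left side of no edited production. Each exit has a clean synonym, and some entry letter is clean. We use three kinds of *probe*:

- A clean $y$-exit, which is derived by exactly the core nonterminals of one type.
- A clean $x$-exit. Among nonterminals of a given type, these exits determine the lock state, because $|Q_i|\le2$.
- A clean entry letter followed by a matching clean $y$-exit. This string is derived only by $S$, in exactly one way.

Probes consist of clean letters. From any nonterminal, they therefore have the same derivations in $K'$ as in $K_p$.

Call $Y$ an *$a$-successor* of $X$ if $X\to aY$ is a production. For a probe $v$, the number of derivations of $av$ from $X$ is the sum, over the $a$-successors $Y$, of the number of derivations of $v$ from $Y$.

**Core nonterminals.** Fix a core nonterminal $X$. There are $2t+1$ entry letters that start $X$, each with a different partner nonterminal. Each edit involves one terminal and one left side, so it spoils at most two of these choices. Choose a clean entry letter $e$ whose partner $X'$ is also clean.

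Let $a$ be any terminal, and let $v$ be a probe or the empty string. The string $eav$ has length at most four. Its derivations begin with $S\to eX$ or $S\to eX'$, and those through $X'$ are the same in both grammars. Subtracting them shows that $av$ has equally many derivations from $X$ in both grammars.

Taking $v=\epsilon$ shows that the production $X\to a$ is unchanged. The third kind of probe shows that $S$ is not an $a$-successor of $X$ in $K'$. The $y$-probes show that the number of $a$-successors of each type is unchanged.

In $K_p$, the nonterminal $X$ has at most one $a$-successor. If it has none, the same holds in $K'$. If it has one, then in $K'$ it has exactly one, of the same type, and the $x$-probes show that its lock state is also the same. Only its copy index can differ.

The language of a core nonterminal in $K_p$ does not depend on its copy index. By induction on string length, every core nonterminal generates the same language in $K'$ as in $K_p$.

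**The start symbol.** Apply the same probes to strings $av$ derived from $S$. They show that $K'$ has no production $S\to a$ or $S\to aS$, and that the number of $a$-successors of $S$ of each type is unchanged. There are three cases.

- If $a$ is neither $r$ nor an entry letter, there are no successors.
- If $a=r$, the two successors are correct up to copy indices, because $Q_0$ has only one state.
- If $a=e(s,\mu,j,j')$ with $s\in Q_i$, the successors are $[s_1,+,\mu,j_1]$ and $[s_2,-,\mu,j_2]$ for some $s_1,s_2\in Q_i$.

In the last case, a clean exit $x(s_1,l)$ is derived by the first successor. If $s_2\ne s_1$, it is also derived by the second, contradicting unambiguity. Hence $s_1=s_2$. By Appendix B.1, the union of their languages does not depend on this common state.

For every first letter, the two grammars thus generate the same continuations. Therefore $\mathcal L(K')=\mathcal L(K_p)$. $\square$

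### B.3 Proof of Theorem 5.4

The test set is $t$-adequate by Proposition 5.3, and has $O((nt^2)^4)$ members. Since $|rp\mathtt{;}|=n+2>4$, its labels do not depend on $p$.

Fix the algorithm's random choices and answer up to $q$ queries according to $L_1$. Every proper prefix of $rp\mathtt{;}$ is a prefix of a member of $L_1$. Thus the only query with a different answer for $\mathcal L(K_p)$ is $rp\mathtt{;}$ itself.

The actual run equals this run for all but at most $q$ values of $p$, and the output of this run equals $\mathcal L(K_p)$ for at most one $p$. The success probability is at most $(q+1)2^{-n}$. $\square$
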